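\documentclass[onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\wopt}{\mathbf{w}^{*}}
\newcommand{\sumk}{\sum_{k\in\mathcal{K}}}
\newcommand{\rms}[1]{\left\Vert #1\right\Vert_{\mathrm{rms}}}

\begin{document}

\title{Convergence of the Communication-Efficient and Privacy-Adaptable Mechanism -- a Short Proof\\ by One Descent Step per Round}
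\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Communication-Efficient and Privacy-Adaptable Mechanism (CEPAM) is a federated learning scheme in which the error of a randomized vector quantizer doubles as privacy noise. Shiu and Ling recently gave an $O(1/T)$ convergence bound for CEPAM on smooth and strongly convex objectives, using the machinery of local stochastic gradient descent. In this work, we give a short, self-contained proof, which applies the smoothness inequality once per communication round and ends with a one-line induction. For the same learning rate, the resulting bound is at least four times smaller, and it needs no term for data heterogeneity or for the initial model. The proof covers every clipping threshold. When the clipping error has zero mean, as the original proof takes it to have, the original bound follows in full. Otherwise an explicit bias term appears, and we show by an example that it cannot be omitted.
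\end{abstract}

\section{Introduction and Motivation}

In federated learning (FL) \cite{McMahan}, a server trains a model from updates computed by clients who keep their data to themselves. These updates should be cheap to transmit and should reveal little about the data. The Communication-Efficient and Privacy-Adaptable Mechanism (CEPAM) \cite{CEPAM} meets both needs with the layered rejection-sampled universal quantizer (LRSUQ) \cite{RSUQ}, whose error can be made exactly Gaussian or Laplace.

More recently, Shiu and Ling \cite{SL} studied a version of CEPAM in which each client sends its last local gradient of the round. Their main result \cite[Theorem~11]{SL} bounds the expected optimality gap after $T$ iterations by $O(1/T)$. Its proof, the only one we know of, follows the analyses of local stochastic gradient descent (SGD) in \cite{Stich,Li,UVeQFed}. It forms a virtual average of the local models, imports the one-step inequality \cite[Lemma~1]{Li}, and bounds two of its terms by further lemmas. This gives separate recursions for local and synchronization steps. The steps of a round are then composed through a product and an exponential estimate, and the resulting distance bound is converted into a bound on the objective.

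Another line of work studies centralized SGD directly through the objective value, by combining smoothness with the Polyak--{\L}ojasiewicz inequality. See \cite[Theorem~4.7]{BCN} and \cite[Section~3.3]{KNS} for diminishing learning rates, and \cite{AS} for biased gradients. Updates that use only the last local gradient also occur in first-order meta-learning, where their bias has been studied in \cite{FMO,CK}.

This work brings the second approach to CEPAM. The server never averages the local models. It takes one step from its own previous model, and the local iterations merely shift the points at which the gradients are evaluated. The shift is of the order of the learning rate $\eta$, so it changes the objective by $O(\eta^2)$, just as the noise does. One descent inequality per round is therefore enough. The virtual sequence, the imported lemma, the heterogeneity measure and the composition of recursions all drop out, and no outside convergence result is invoked.

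The techniques are classical, and our contribution is to show that they yield the bound of \cite{SL} with its learning rate and within its constants. The descent and induction follow the pattern of \cite{BCN,KNS}. Bounding the local displacement by the sum of the local steps is standard \cite{Stich,Li,SL}, as is measuring it from the last server model \cite{SCAFFOLD}. Absorbing the initial error into the gradient bound is an idea from \cite[Lemma~2]{RSS}.

The hypotheses of \cite[Theorem~11]{SL} need some care. As printed they are inconsistent, so the printed statement holds vacuously. We make no use of this. We prove the bound under the conditions that the original proof uses, namely bounded second moments along the iterates and a centered clipping error. We also show that the bound can fail when the second condition is dropped.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:cepam} describes the scheme. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} discusses them. The main proof occupies Appendices~\ref{pf:distortion} and~\ref{pf:main}.

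\section{System Model and Preliminaries}\label{sec:model}

We recall the optimization problem in Section~\ref{sec:fl} and the quantizer in Section~\ref{sec:rsuq}, keeping the symbols of \cite{SL} where possible.

\subsection*{Notations}

The Euclidean norm is $\Vert\cdot\Vert$, and $\mu$ is the Lebesgue measure. For a random vector $\mathbf{Y}$, put $\rms{\mathbf{Y}}:=(\E\Vert\mathbf{Y}\Vert^2)^{1/2}$. This norm obeys the triangle and Cauchy--Schwarz inequalities, and taking a conditional expectation does not increase it. For $\gamma\in(0,\infty]$, put $\clip_\gamma(\x):=\x/\max\{1,\Vert\x\Vert/\gamma\}$.

\subsection{Federated Learning}\label{sec:fl}

Client $k\in\mathcal{K}:=\{1,\ldots,K\}$ holds samples $\xi_{k,1},\ldots,\xi_{k,n_k}$ and has weight $p_k\ge0$, where $\sumk p_k=1$. For a differentiable loss $\ell$ and $\x\in\R^m$, let
\[
F_k^j(\x):=\ell(\x;\xi_{k,j}),\qquad F_k:=\frac1{n_k}\sum_{j=1}^{n_k}F_k^j,\qquad F:=\sumk p_kF_k .
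\]
Training seeks the minimizer $\wopt$ of $F$, starting from a given $\W_0\in\R^m$. A round has $\tau\ge2$ iterations, the horizon $T$ is a positive multiple of $\tau$, and $\mathcal{T}_T:=\{0,\tau,\ldots,T\}$.

\subsection{Rejection-Sampled Universal Quantizer}\label{sec:rsuq}

Let $\Lambda\subset\R^n$ be a lattice, and let $\mathcal{P}$ be a bounded measurable set whose translates by $\Lambda$ partition $\R^n$. Let $Q_{\mathcal{P}}(\x)$ be the lattice point with $Q_{\mathcal{P}}(\x)-\x\in\mathcal{P}$. Fix a density $f$ on $\R^n$ with mean zero and $\Var(f):=\int\Vert\z\Vert^2f(\z)\,d\z<\infty$. Suppose that $L_u^+(f):=\{\z:f(\z)\ge u\}\subseteq\beta(u)\mathcal{P}$ for all $u>0$ and some scaling function $\beta$.

\begin{definition}[LRSUQ \cite{RSUQ}]
Draw $U$ with density $u\mapsto\mu(L_u^+(f))$ and, independently, iid dithers $\mathbf{V}_1,\mathbf{V}_2,\ldots\sim\mathrm{Unif}(\mathcal{P})$. On input $\x$, the quantizer outputs the first of the points
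\[
\mathbf{Y}_i:=\beta(U)\big(Q_{\mathcal{P}}(\x/\beta(U)-\mathbf{V}_i)+\mathbf{V}_i\big)
\]
for which $\mathbf{Y}_i-\x\in L_U^+(f)$.
\end{definition}

Only the following property is needed. It is due to \cite{RSUQ}, and we reproduce the short argument.

\begin{lemma}\label{lem:rsuq}
For every input $\x$, the output of LRSUQ minus $\x$ has density $f$.
\end{lemma}

\begin{proof}
Given $U=u$, the vector $(\mathbf{Y}_i-\x)/\beta(u)$ is the representative in $\mathcal{P}$ of $\mathbf{V}_i-\x/\beta(u)$ modulo $\Lambda$. Translations preserve the uniform law on $\R^n/\Lambda$, so the $\mathbf{Y}_i-\x$ are iid uniform on $\beta(u)\mathcal{P}$. The first one in $L_u^+(f)$ is thus uniform on $L_u^+(f)$. Averaging over $U$ gives the density $\int_0^\infty\mathbf{1}\{f(\z)\ge u\}\,du=f(\z)$.
\end{proof}

\section{CEPAM for FL}\label{sec:cepam}

We describe the round of \cite[Algorithm~1]{SL} that starts at $t\in\mathcal{T}_T\setminus\{T\}$. Entropy coding is lossless and plays no part in convergence. All sample indices, and the random variables used by the different quantizer calls, are mutually independent.

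\textit{1. Local training:} Client $k$ sets $\W_t^k:=\W_t$. With $j_i^k$ uniform on $\{1,\ldots,n_k\}$, it computes
\begin{equation}\label{eq:local}
\X_i^k:=\nabla F_k^{j_i^k}(\W_i^k)\quad(t\le i\le t+\tau-1),\qquad
\W_{i+1}^k:=\W_i^k-\eta_i\X_i^k\quad(t\le i\le t+\tau-2).
\end{equation}

\textit{2. Encoding at Client:} The last gradient is clipped to $\tilde\X_{t+\tau-1}^k:=\clip_\gamma(\X_{t+\tau-1}^k)$. It is then padded with zeros if necessary and split into $N:=\lceil m/n\rceil$ blocks, each of which passes through LRSUQ.

\textit{3. Decoding at Server:} The server recovers $\tilde\X_{t+\tau-1}^k+\Z_{t+\tau-1}^k$, where $\Z_{t+\tau-1}^k\in\R^m$ is the quantization error, and sets
\begin{equation}\label{eq:server}
\W_{t+\tau}:=\W_t-\eta_{t+\tau-1}\bG_t,\qquad
\bG_t:=\sumk p_k\big(\tilde\X_{t+\tau-1}^k+\Z_{t+\tau-1}^k\big).
\end{equation}

\section{Performance Analysis}\label{sec:analysis}

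Section~\ref{sec:assumptions} lists the assumptions and the bound to be proved. Section~\ref{sec:distortion} estimates the aggregate $\bG_t$, and Section~\ref{sec:convergence} deduces convergence. Section~\ref{sec:clipping}, which is not needed for the proof, examines the role of clipping.

\subsection{Assumptions and Problem Setting}\label{sec:assumptions}

We number the assumptions as in \cite{SL}. Their AS1 describes how the datasets are drawn. We do not need it, since our results hold for arbitrary fixed datasets.

\smallskip
\noindent\textbf{AS2$'$:} $\E\Vert\X_i^k\Vert^2\le\theta_k^2$ for all $k$ and $0\le i<T$.

\smallskip
\noindent\textbf{AS3:} $F_k(\y)\le F_k(\x)+\langle\nabla F_k(\x),\y-\x\rangle+\frac L2\Vert\y-\x\Vert^2$ for all $k,\x,\y$.

\smallskip
\noindent\textbf{AS4:} $F_k(\y)\ge F_k(\x)+\langle\nabla F_k(\x),\y-\x\rangle+\frac C2\Vert\y-\x\Vert^2$ for all $k,\x,\y$, where $C>0$.

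\smallskip
By averaging, $F$ also satisfies AS3 and AS4. These force $C\le L$, so the learning rate of \cite{SL} is
\begin{equation}\label{eq:rate}
\eta_i=\frac{\tau}{C(i+\alpha)}\quad(i\ge0),\qquad
\alpha=\tau\max\Big\{\frac{4L}{C},1\Big\}=\frac{4\tau L}{C}\ge4\tau .
\end{equation}
The conclusion of \cite[Theorem~11]{SL} is
\begin{equation}\label{eq:target}
\E[F(\W_T)]-F(\wopt)\le\frac{L}{2(T+\alpha)}
\max\left\{\frac{4B\tau^2(\tau+\alpha)}{C^2\alpha(\tau-1)},\ \alpha\Vert\W_0-\wopt\Vert\right\},
\end{equation}
where
\[
B:=6L\psi+N(\Var(f)+M^2)\sumk p_k^2+\sumk p_k^2\theta_k^2+8(\tau-1)^2\sumk p_k\theta_k^2 .
\]
Here $M$ is a bound on gradient norms, whose value will not matter, and $\psi:=F(\wopt)-\sumk p_k\min F_k\ge0$ measures heterogeneity.\footnote{This is the definition in \cite{Li}. The display in \cite{SL} omits the weights $p_k$, evidently by a misprint: the text there treats $\psi$ as nonnegative, whereas without the weights, adding a constant to the loss makes it arbitrarily negative when $K\ge2$.} Two comments on the hypotheses are in order.

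\subsubsection{Gradient bound}
Assumption AS2 of \cite{SL} requires $\E_j\Vert\nabla F_k^j(\x)\Vert^2\le\theta_k^2$ at every $\x\in\R^m$. This makes $\nabla F$ bounded, whereas AS4 gives $\Vert\nabla F(\x)\Vert\ge C\Vert\x-\wopt\Vert$. The conflict is well known \cite{Nguyen}. It makes the literal statement true for every $\gamma$, but empty. Assumption AS2$'$ is the consequence of AS2 that the proof in \cite{SL} uses, and it is the form adopted in \cite[Assumption~4]{Li}. It is compatible with AS4 by Proposition~\ref{prop:example} below.

\subsubsection{Clipping bias}
Define
\begin{equation}\label{eq:bias}
b:=\max_{t\in\mathcal{T}_T\setminus\{T\}}
\rms{\E\Big[\sumk p_k\big(\tilde\X_{t+\tau-1}^k-\X_{t+\tau-1}^k\big)\,\Big|\,\W_t\Big]} .
\end{equation}
The proof in \cite[Appendices~C and~D]{SL} treats the decoded aggregate as an unbiased estimate of the average of the full local gradients. In other words, it takes the clipping error to be centered given the current iterates, which gives $b=0$. This is the case, for instance, when no transmitted gradient exceeds the threshold. Our theorem allows any value of $b$.

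\smallskip
We use two textbook consequences of AS3 and AS4 (see \cite{Nesterov,KNS}), whose short proofs are recalled in Appendix~\ref{pf:convex}.

\begin{lemma}\label{lem:convex}
Under AS3 and AS4, for all $k,\x,\y$,
\begin{align}
\Vert\nabla F_k(\y)-\nabla F_k(\x)\Vert&\le L\Vert\y-\x\Vert,\label{eq:lip}\\
\Vert\nabla F(\x)\Vert^2&\ge2C\big(F(\x)-F(\wopt)\big).\label{eq:pl}
\end{align}
\end{lemma}

\subsection{Distortion Bounds}\label{sec:distortion}

Put
\[
\theta:=\sumk p_k\theta_k,\qquad \sigma^2:=N\Var(f)\sumk p_k^2 .
\]
The next proposition, proved in Appendix~\ref{pf:distortion}, says that $\bG_t$ is a stochastic gradient of $F$ at the server model, with controlled second moment and bias.

\begin{proposition}\label{prop:distortion}
Under AS2$'$, AS3, AS4 and \eqref{eq:rate}, for every $t\in\mathcal{T}_T\setminus\{T\}$,
\begin{align}
\rms{\nabla F(\W_t)}&\le\theta,\label{eq:d1}\\
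\E\Vert\bG_t\Vert^2&\le\theta^2+\sigma^2,\label{eq:d2}\\
\rms{\E[\bG_t\mid\W_t]-\nabla F(\W_t)}&\le L(\tau-1)\eta_t\theta+b.\label{eq:d3}
\end{align}
\end{proposition}

\subsection{FL Convergence Analysis}\label{sec:convergence}

Our main result is proved in Appendix~\ref{pf:main}.

\begin{theorem}\label{thm:main}
Suppose that AS2$'$, AS3 and AS4 hold, and use the learning rate \eqref{eq:rate}. For every clipping threshold $\gamma\in(0,\infty]$,
\begin{equation}\label{eq:main}
\E[F(\W_T)]-F(\wopt)\le\frac{L\tau(2\tau\theta^2+\sigma^2)}{2C^2(T+\alpha)}+\frac{\theta b}{2C}.
\end{equation}
\end{theorem}

\begin{corollary}[The bound of Shiu and Ling]\label{cor:SL}
If in addition $b=0$, then \eqref{eq:target} holds for every $M\ge0$. It remains true when the second entry of the maximum is deleted and the right-hand side is divided by $4$.
\end{corollary}

\begin{proof}
We have $\theta^2\le\sumk p_k\theta_k^2$ by Jensen's inequality, and $2\tau\le8(\tau-1)^2$ since $\tau\ge2$. Hence $2\tau\theta^2+\sigma^2\le B$. Insert this and $\tau\le\frac{\tau^2(\tau+\alpha)}{\alpha(\tau-1)}$ into \eqref{eq:main}.
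\end{proof}

Note that the coefficient of the squared gradient bound grows like $\tau^2/(T+\alpha)$ in \eqref{eq:main}, against $\tau^3/(T+\alpha)$ in \eqref{eq:target}.

\subsection{Effect of Clipping}\label{sec:clipping}

Clipping is known to obstruct convergence \cite{CWH,KHS}. In particular, the clipped gradients of two quadratic objectives can cancel, as in \cite[Section~4.1]{EPISODE}. Appendix~\ref{pf:example} adapts this example to CEPAM.

\begin{proposition}\label{prop:example}
Let $m=n=1$, $K=\tau=2$, $p_1=p_2=\frac12$ and $a\ge\sigma$. Take $\ell(w;\xi)=\frac12(w-\xi)^2$, so that AS3 and AS4 hold with $L=C=1$. Give the two clients the single samples $5a$ and $-5a$, start at $W_0=2a$, and use \eqref{eq:rate}. Then, for every $T$:
\begin{enumerate}
\item AS2$'$ holds with $\theta_1=\theta_2=8a$, whatever the threshold $\gamma$.
\item We have $b=0$ if $\gamma=\infty$, and also if $\gamma\ge7a$ and $f$ is supported in $[-a,a]$.
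\item If $\gamma\le a$, then $\E[F(W_T)]-F(w^*)\ge3a^2/8$.
\end{enumerate}
\end{proposition}

The first two parts show that the hypotheses of Corollary~\ref{cor:SL} can be met with constants independent of $T$. The third applies to any noise density and any finite threshold, on taking $a=\max\{\gamma,\sigma\}$. Thus the last term of \eqref{eq:main} cannot be omitted, and under AS2$'$ no finite $B$ independent of $T$ makes \eqref{eq:target} valid without a condition on clipping.

\section{Conclusion and Discussion}\label{sec:conclusion}

Seen from the server, CEPAM is SGD with one step per round, and local training adds a bias proportional to the learning rate. This view gave a short proof of a sharper form of the bound in \cite{SL}, and it isolated the cost of clipping.

Convexity entered the proof only through Lemma~\ref{lem:convex} and the inequality $C\le L$. Theorem~\ref{thm:main} therefore also holds for nonconvex objectives that satisfy \eqref{eq:lip} and \eqref{eq:pl} with $0<C\le L$. With Gaussian or Laplace noise the iterates are unbounded, so a finite threshold will in general give $b>0$, although $b\le\max_t\sumk p_k\rms{(\Vert\X_{t+\tau-1}^k\Vert-\gamma)_+}$. A natural next step is to choose $\gamma$ so as to balance this tail against the noise required by a given privacy budget.

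\appendices

\section{Proof of Proposition~\ref{prop:distortion}}\label{pf:distortion}

Since $j_i^k$ is drawn afresh, $\X_i^k$ has conditional mean $\nabla F_k(\W_i^k)$ given the past. In particular, $\nabla F(\W_t)=\E[\sumk p_k\X_t^k\mid\W_t]$, and AS2$'$ gives \eqref{eq:d1}.

Write $t':=t+\tau-1$. By Lemma~\ref{lem:rsuq}, conditionally on $\W_t$ and all the $\tilde\X_{t'}^k$, the errors $\Z_{t'}^k$ are independent and centered, with second moments at most $N\Var(f)$. Clipping does not increase norms, so
\[
\E\Vert\bG_t\Vert^2=\E\Big\Vert\sumk p_k\tilde\X_{t'}^k\Big\Vert^2+\sumk p_k^2\,\E\Vert\Z_{t'}^k\Vert^2\le\theta^2+\sigma^2 ,
\]
which is \eqref{eq:d2}. Finally,
\begin{align*}
\rms{\E[\bG_t\mid\W_t]-\nabla F(\W_t)}
&\stackrel{(a)}{\le}b+\sumk p_k\rms{\nabla F_k(\W_{t'}^k)-\nabla F_k(\W_t)}\\
&\stackrel{(b)}{\le}b+L\sumk p_k\sum_{i=t}^{t'-1}\eta_i\rms{\X_i^k}
\ \stackrel{(c)}{\le}\ b+L(\tau-1)\eta_t\theta ,
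\end{align*}
where (a) uses \eqref{eq:bias} and the conditional means of $\Z_{t'}^k$ and $\X_{t'}^k$, (b) uses \eqref{eq:lip} and \eqref{eq:local}, and (c) uses AS2$'$ and $\eta_i\le\eta_t$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Put
\[
D_t:=\E[F(\W_t)]-F(\wopt)-\frac{\theta b}{2C},\qquad A:=\frac{L\tau(2\tau\theta^2+\sigma^2)}{2C^2}.
\]
Each $D_t$ is finite, by \eqref{eq:server}, \eqref{eq:d2} and AS3. We show by induction that $D_t\le A/(t+\alpha)$ for all $t\in\mathcal{T}_T$. For $t=0$, \eqref{eq:pl}, \eqref{eq:d1}, $\tau\ge2$ and $\alpha=4\tau L/C$ give
\[
D_0\le\frac{\theta^2}{2C}\le\frac{2\tau\theta^2+\sigma^2}{8C}=\frac A\alpha .
\]

Now let $t<T$, and write $s:=t+\alpha$ and $\eta:=\eta_{t+\tau-1}$. Then
\begin{align*}
D_{t+\tau}
&\stackrel{(a)}{\le}D_t-\eta\,\E\big\langle\nabla F(\W_t),\E[\bG_t\mid\W_t]\big\rangle+\frac{L\eta^2}{2}\E\Vert\bG_t\Vert^2\\
&\stackrel{(b)}{\le}D_t-\eta\,\E\Vert\nabla F(\W_t)\Vert^2+\eta\theta\big(L(\tau-1)\eta_t\theta+b\big)+\frac{L\eta^2}{2}(\theta^2+\sigma^2)\\
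&\stackrel{(c)}{\le}(1-2C\eta)D_t+\frac{L\eta\eta_t}{2}(2\tau\theta^2+\sigma^2)\\
&\stackrel{(d)}{=}(1-2C\eta)D_t+C\eta\,\frac As ,
\end{align*}
where (a) is AS3 for $F$ applied to \eqref{eq:server}, (b) is the Cauchy--Schwarz inequality with Proposition~\ref{prop:distortion}, (c) uses $\eta\le\eta_t$ and the consequence $\E\Vert\nabla F(\W_t)\Vert^2\ge2CD_t+\theta b$ of \eqref{eq:pl}, and (d) uses $\eta_t=\tau/(Cs)$.

Since $C\eta=\tau/(s+\tau-1)\le\frac14$, the induction hypothesis $D_t\le A/s$ yields
\[
D_{t+\tau}\le(1-C\eta)\frac As\le\Big(1-\frac{\tau}{s+\tau}\Big)\frac As=\frac{A}{s+\tau}.
\]
This closes the induction, and the case $t=T$ is \eqref{eq:main}. \qed

\section{Proof of Lemma~\ref{lem:convex}}\label{pf:convex}

The function $h(\z):=F_k(\z)-F_k(\x)-\langle\nabla F_k(\x),\z-\x\rangle$ is nonnegative by AS4. It differs from $F_k$ by an affine function, so it satisfies AS3. Applying AS3 first at $\y$ and then at $\x$ gives
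\[
0\le h\Big(\y-\frac{\nabla h(\y)}{L}\Big)\le h(\y)-\frac{\Vert\nabla h(\y)\Vert^2}{2L}\le\frac L2\Vert\y-\x\Vert^2-\frac{\Vert\nabla F_k(\y)-\nabla F_k(\x)\Vert^2}{2L},
\]
which is \eqref{eq:lip}. For \eqref{eq:pl}, apply AS4 to $F$ and complete the square:
\[
F(\wopt)-F(\x)\ge\langle\nabla F(\x),\wopt-\x\rangle+\frac C2\Vert\wopt-\x\Vert^2\ge-\frac{\Vert\nabla F(\x)\Vert^2}{2C}.
\]
This proves the lemma. \qed

\section{Proof of Proposition~\ref{prop:example}}\label{pf:example}

Here $w^*=0$, $F(w)-F(w^*)=w^2/2$ and $\eta_i=2/(i+8)$. For even $t$, put $\rho_t:=1-\eta_t\in[\frac34,1)$. In the round starting at $t$, the client with sample $\xi$ computes the gradients $W_t-\xi$ and $\rho_t(W_t-\xi)$. Hence
\[
W_{t+2}=W_t-\eta_{t+1}\big(h_t(W_t)+\bar Z_t\big),\qquad
h_t(w):=\tfrac12\clip_\gamma\big(\rho_t(w-5a)\big)+\tfrac12\clip_\gamma\big(\rho_t(w+5a)\big),
\]
where, by Lemma~\ref{lem:rsuq}, the averaged quantization error $\bar Z_t$ is independent of the past, with mean zero and variance $\sigma^2$. Moreover,
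\begin{equation}\label{eq:sum}
\sum_{t\text{ even}}\eta_{t+1}^2=\sum_{r\ge0}\frac4{(2r+9)^2}\le\sum_{r\ge0}\frac1{(r+4)(r+5)}=\frac14 .
\end{equation}

\textit{1)} The function $h_t$ is odd, nondecreasing and $1$-Lipschitz, so $|w-\eta_{t+1}h_t(w)|\le|w|$. Thus $\E W_{t+2}^2\le\E W_t^2+\eta_{t+1}^2\sigma^2$, and \eqref{eq:sum} gives $\E W_t^2\le4a^2+\sigma^2/4\le9a^2$. Every gradient therefore has rms norm at most $3a+5a=8a$.

\textit{2)} The case $\gamma=\infty$ is immediate. In the other case, suppose that $|W_t|\le2a$. Then both transmitted gradients are at most $7a$ in absolute value, so neither is clipped, and
\[
|W_{t+2}|\le(1-\eta_{t+1}\rho_t)\,2a+\eta_{t+1}a\le2a .
\]
By induction, clipping almost surely never occurs.

\textit{3)} If $\gamma\le a$ and $w\in[a,3a]$, the two clipped gradients are $-\gamma$ and $\gamma$, so $h_t(w)=0$. Let $S_t:=\sum_{i<t,\ i\text{ even}}\eta_{i+1}\bar Z_i$. Kolmogorov's maximal inequality and \eqref{eq:sum} give
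\[
\mathbb{P}\Big(\max_{t\in\mathcal{T}_T}|S_t|\ge a\Big)\le\frac{\E S_T^2}{a^2}\le\frac14 .
\]
Outside this event, induction gives $W_t=2a-S_t\in[a,3a]$ for all $t\in\mathcal{T}_T$. Hence $\E[W_T^2/2]\ge\frac34\cdot\frac{a^2}{2}=\frac{3a^2}{8}$. \qed

\end{document}
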